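# Submodular Weight Functions and the Asymptotic Minimax Character of the Sample Distribution Function

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Dvoretzky, Kiefer and Wolfowitz [1] showed that the sample distribution function (d.f.) is asymptotically minimax for weight functions of maximum type and, by a separate argument, for those of integral type. They asked for one criterion covering both, and suggested that, apart from regularity, the weight function need only be a nondecreasing functional of the absolute error. We show that this is not enough, and that the missing condition is *submodularity*.

Sections 1 and 2 contain definitions and two lemmas. Section 3 gives an inequality of Anderson's type for submodular functionals of the tied-down Wiener process. In Section 4 we find the limiting minimax risk over continuous d.f.'s for every regular weight function (nondecreasing, bounded, and uniformly continuous in a Skorokhod metric). The sample d.f. attains it whenever the weight function is submodular. Section 5 contains the converse: a regular weight function which is continuous from below retains this property under all rescalings of the error and of the quantile axis if and only if it is submodular. In Section 6 the suggestion of [1] is shown to fail, by an unbounded factor, for the tail probabilities of the $L^p$ error when $0<p<1$.

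Section 7 treats multinomial estimation of the probabilities of a family of events, with submodular weight functions which may depend on the parameter. The classical estimator is asymptotically minimax for all of these if and only if, up to complementation, the family is a chain or has at most two members.

**1. Introduction and Preliminaries.** Sections 6 and 7 of [1] introduce the class $\Omega$ of nonnegative, nondecreasing functionals of the absolute error. It is suggested there that the minimax theorem, and the corresponding inequality for the tied-down Wiener process, may hold throughout $\Omega$. The classes for which [1] gives proofs have a further feature. One may change the cost of an error at each point, or stretch the quantile axis, without leaving them. We ask: *for which members of $\Omega$ is the sample d.f. asymptotically minimax, however these changes are made?*

The results of [1] were extended to vector observations by Kiefer and Wolfowitz [2]. Millar [3] placed them in the theory of Hájek and Le Cam [4]. That theory rests on Anderson's inequality [5], and covers subconvex weight functions (symmetric, with convex sublevel sets) and their mixtures. We shall see in Section 7 that submodular weight functions need not be of this kind. Finite-sample results such as [6] concern the best invariant estimator, which is a different matter.

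Our methods have several sources. The reduction of a minimax problem to the choice of a best shift is familiar from [4], and our a priori distributions are modeled on those of [1]. Lemma 1 is a polarization argument, in the manner of Baernstein and Taylor [7]; see [8], [9] for Brownian applications. Its form for supermodular integrands is due to Draghici [10] and Burchard and Hajaiej [11]. For functionals of finitely many ordinates, Theorem 3 can be derived from their inequalities. Our proof uses the cluster expansion of [12]. What we believe to be new is the resulting minimax theorem, its converse, and the results of Sections 6 and 7.

Let $X_1,\dots,X_n$ be independent with continuous d.f. $F$, and let $S_n$ be the sample d.f. An estimator, possibly randomized, selects a real function $g$ which is right-continuous and has finite left limits and finite limits at $\pm\infty$. Each $g(x)$ is assumed measurable; $g$ need not be a d.f.

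Let $D$ be the space of right-continuous functions on $[0,1]$ which have left limits and are continuous at $1$. Write $D_+$ for its nonnegative members and $\|\cdot\|$ for the supremum norm. With $Q_F(z)=\inf\{x:F(x)>z\}$, the normalized error is the element of $D$ given by
$$\delta_n(z)=\sqrt n\,[g(Q_F(z))-z],\qquad 0\le z<1. \tag{1.1}$$
For $g=S_n$ it equals $\zeta_n(z)=\sqrt n[\Gamma_n(z)-z]$, where $\Gamma_n$ is the sample d.f. of the uniform variables $F(X_i)$. We write $\zeta$ for the tied-down Wiener process. By Donsker's theorem and Skorokhod's representation [13], we may suppose, when computing expectations, that $\|\zeta_n-\zeta\|\to0$ almost surely.

A weight function is a nonnegative functional $\omega$ on $D_+$, and the loss is $\omega(|\delta_n|)$. Let $R_n(\omega)$ be the risk of $S_n$, which does not depend on $F$. Let $R_n^*(\omega)$ be the minimax risk over continuous $F$. We call $S_n$ *asymptotically minimax* if $R_n(\omega)-R_n^*(\omega)\to0$.

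We say that $\omega$ is *submodular* if
$$\omega(u\vee v)+\omega(u\wedge v)\le\omega(u)+\omega(v) \tag{1.2}$$
for all $u,v$, where $\vee$ and $\wedge$ denote pointwise maximum and minimum. Thus an error in one place costs no more when the errors elsewhere are larger. The same definition applies to functions on $[0,\infty)^m$.

For an increasing homeomorphism $\tau$ of $[0,1]$, put
$$|\tau|=\sup_{s<t}\Big|\log\frac{\tau(t)-\tau(s)}{t-s}\Big|.$$
We call $\omega$ *regular* if it is bounded and nondecreasing, and if for each $\epsilon>0$ there is an $\eta>0$ such that
$$|\omega(u)-\omega(v\circ\tau)|\le\epsilon\quad\text{whenever }\|u-v\|\le\eta,\ |\tau|\le\eta. \tag{1.3}$$
This is uniform continuity in the Skorokhod metric $d_0$ of [13], and it makes the loss measurable. Some condition involving $\tau$ is needed: $\min(1,u(\frac12))$ is submodular, but the constant estimate $g\equiv\frac12$ incurs no loss under it.

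Let $\mathcal W$ be the class of bounded, uniformly continuous functions $W(y,z)\ge0$ on $[0,\infty)\times[0,1]$ which are nondecreasing in $y$. The two types of weight function in [1] are
$$M_W(u)=\sup_zW(u(z),z),\qquad I_W(u)=\int_0^1W(u(z),z)\,dz. \tag{1.4}$$
For $W\in\mathcal W$ both are regular, by a change of variable. Both are submodular. Indeed, $I_W$ satisfies (1.2) with equality, while
$$M_W(u\vee v)=M_W(u)\vee M_W(v),\qquad M_W(u\wedge v)\le M_W(u)\wedge M_W(v).$$

Now let $\Phi\ge0$ be continuous and nondecreasing on $[0,\infty)^m$. The last display shows that $\Phi(M_{W_1},\dots,M_{W_m})$ is regular and submodular if $\Phi$ is submodular. We say that $\Phi$ has *decreasing increments* if
$$\Phi(a+p+q)+\Phi(a)\le\Phi(a+p)+\Phi(a+q)\qquad(a,p,q\in[0,\infty)^m). \tag{1.5}$$
For $m=1$ this means concavity. Under (1.5), $\Phi(\omega_1,\dots,\omega_m)$ is regular and submodular whenever the $\omega_i$ are. To see this, put $a_i=\omega_i(u\wedge v)$, $p_i=\omega_i(u)-a_i$ and $q_i=\omega_i(v)-a_i$, and note that $\omega_i(u\vee v)\le a_i+p_i+q_i$.

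**2. A reflection lemma and a Bayes lemma.** Divide $[0,1]$ into $k$ equal intervals $\Delta_1,\dots,\Delta_k$, each closed on the left and the last closed on both sides. Let $\zeta^\sharp\in D$ equal $\zeta(j/(k+1))$ on $\Delta_j$.

LEMMA 1. *Let $\omega$ be bounded, nondecreasing, submodular and continuous in the supremum norm. For $c\in D$ put $J(c)=E\omega(|\zeta^\sharp-c|)$. Then, for every $\lambda\ge0$,*
$$J(\lambda-|c-\lambda|)\le J(c). \tag{2.1}$$

PROOF. Put $x_j=\zeta(j/(k+1))$, so that $x_0=x_{k+1}=0$. The density of $(x_1,\dots,x_k)$ is proportional to
$$\exp\Big[-\frac{k+1}2\sum_{j=0}^k(x_{j+1}-x_j)^2\Big].$$
Write $x_j=\lambda+\sigma_jy_j$, with $y_j\ge0$, $\sigma_j=\pm1$ and $\sigma_0=\sigma_{k+1}=-1$. Given the $y_j$, the probability of a sign vector is proportional to $\prod_j\exp(a_j\sigma_j\sigma_{j+1})$, where $a_j=(k+1)y_jy_{j+1}\ge0$. It is therefore proportional to
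$$\prod_{j=0}^k\big[1+(e^{2a_j}-1)\mathbf 1\{\sigma_j=\sigma_{j+1}\}\big].$$
Expanding the product expresses this law as a mixture of laws of the following kind. The indices $0,\dots,k+1$ are divided into blocks of consecutive integers, and the sign is constant on each block. It is $-1$ on a block containing $0$ or $k+1$. The other blocks receive independent fair signs. It suffices to prove (2.1) for fixed $y_j$ and one such law.

Put $d=|c-\lambda|$ and $c^*=\lambda-d$. For $z\in\Delta_j$, the two choices of $\sigma_j$ give $|x_j-c(z)|$ the values
$$y_j+d(z)\quad\text{and}\quad|y_j-d(z)|,$$
in an order which depends on $z$. They give $|x_j-c^*(z)|$ the same two values, the larger always corresponding to $\sigma_j=+1$.

Replace $c$ by $c^*$ one block at a time. On an end block the argument of $\omega$ can only decrease. For any other block, fix the signs of the remaining blocks, and let $u_+,u_-$ be the two equally likely arguments of $\omega$ before the replacement. They agree outside the block. After the replacement they become $u_+\vee u_-$ and $u_+\wedge u_-$. By (1.2), no step increases the expectation. ∎

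Let $B_k$ be the simplex of probability vectors with $k$ components, and let $\pi^0$ be an interior point. Give $\pi$ the Dirichlet distribution with parameter $\sqrt n\,\pi^0$. Given $\pi$, let $T$ be multinomial with $n$ trials. Put
$$\tilde\pi=(T+\sqrt n\,\pi^0)/(n+\sqrt n),$$
and let $Z$ be normal with mean zero and covariances $\pi^0_i\mathbf 1\{i=j\}-\pi_i^0\pi_j^0$.

LEMMA 2. *As $n\to\infty$, $\pi\to\pi^0$ in probability. Moreover, for every uniformly bounded and uniformly equicontinuous family $\mathcal H$ of functions on $R^k$,*
$$\sup_{H\in\mathcal H}\big|E\{H(\sqrt n(\pi-\tilde\pi))\mid T\}-EH(Z)\big|\to0\quad\text{in probability.} \tag{2.2}$$

PROOF. The components of $\pi$ have means $\pi_j^0$ and variances $O(n^{-1/2})$. Also $T/n-\pi\to0$ in probability. Hence both $\pi$ and $\tilde\pi$ tend to $\pi^0$ in probability.

Given $T$, the vector $\pi$ is distributed as $(\gamma_j/\sum_i\gamma_i)$, where the $\gamma_j$ are independent gamma variables with shapes $(n+\sqrt n)\tilde\pi_j$. Along any sequence of values of $T$ for which $\tilde\pi\to\pi^0$, the central limit theorem shows that the conditional law of $\sqrt n(\pi-\tilde\pi)$ tends to that of $Z$. An almost surely convergent representation shows that the expectations converge uniformly over $\mathcal H$. ∎

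**3. Submodular functionals of the tied-down Wiener process.** The following is the inequality (7.1) of [1], for the submodular members of $\Omega$.

THEOREM 3. *Let $\omega$ be bounded, nondecreasing, submodular and continuous in the supremum norm, or the limit of an increasing sequence of such functionals. Then*
$$E\omega(|\zeta|)\le E\omega(|\zeta+\rho|)\qquad\text{for every }\rho\in D. \tag{3.1}$$

PROOF. By monotone convergence it suffices to treat the first case. Since $\zeta^\sharp$ is symmetrically distributed, $J(-c)=J(c)$.

Suppose $\|c\|\le L$. Apply (2.1) with $\lambda=L/2$, change the sign of the resulting function, and apply (2.1) again with the same $\lambda$. This produces a $c'$ with $\|c'\|\le L/2$ and $J(c')\le J(c)$. Iteration and bounded convergence give $J(0)\le J(c)$.

Now take $c=-\rho$ and let $k\to\infty$. Since $\|\zeta^\sharp-\zeta\|\to0$, (3.1) follows. ∎

**4. The limiting minimax risk; sufficiency of submodularity.** Section 7 of [1] argues heuristically that one need only consider estimators of the form
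$$g=S_n+n^{-1/2}\rho(S_n). \tag{4.1}$$
For regular weight functions this is correct, whether or not the best $\rho$ is zero.

THEOREM 4. *Let $\omega$ be regular. For each $\rho\in D$, the risk of* (4.1) *is independent of $F$ and tends to $E\omega(|\zeta+\rho|)$. Furthermore,*
$$\lim_{n\to\infty}R_n^*(\omega)=\inf_{\rho\in D}E\omega(|\zeta+\rho|). \tag{4.2}$$
*If $\omega$ is also submodular, $S_n$ is asymptotically minimax.*

PROOF. For (4.1) we have $\delta_n=\zeta_n+\rho\circ\Gamma_n$, whose law does not depend on $F$. By (1.3) and uniform approximation, we may suppose that $\rho$ is a step function, with jumps at $0<t_1<\dots<t_l<1$.

The points $t_{jn}=\inf\{z:\Gamma_n(z)\ge t_j\}$ tend to the $t_j$. For large $n$, let $\tau_n$ be the piecewise linear homeomorphism which carries each $t_j$ to $t_{jn}$. Then $|\tau_n|\to0$ and $\rho\circ\Gamma_n\circ\tau_n=\rho$. Hence $\delta_n\circ\tau_n\to\zeta+\rho$ uniformly. By (1.3) the risk converges as asserted. This also gives the upper bound in (4.2).

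For the lower bound, fix $k$ and take the prior of Lemma 2 with $\pi^0=(1/k,\dots,1/k)$. Let $F_\pi$ spread mass $\pi_j$ uniformly over $\Delta_j$. The vector $T$ of cell counts is sufficient for $\pi$. For $y\in R^k$, let $\ell y$ be the polygonal function with value $y_1+\dots+y_j$ at $j/k$, $0\le j\le k$.

For any estimator $g$, let $\rho\in D$ be the function $\sqrt n(g-F_{\tilde\pi})$ on $[0,1)$, extended continuously to $1$. It depends only on the sample and the randomization. When $F=F_\pi$,
$$\delta_n\circ F_\pi=\rho-\ell\big(\sqrt n(\pi-\tilde\pi)\big).$$
Moreover, $|F_\pi|=\max_j|\log k\pi_j|\to0$ in probability. By (1.3), the Bayes risk therefore differs from
$$E\omega\big(|\rho-\ell(\sqrt n(\pi-\tilde\pi))|\big)$$
by a quantity which tends to zero uniformly over estimators.

Condition on the sample and the randomization, and apply Lemma 2 to the family $H(y)=\omega(|\rho-\ell y|)$, $\rho\in D$. We obtain
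$$\liminf_nR_n^*(\omega)\ge\inf_{\rho\in D}E\omega(|\rho-\ell Z|). \tag{4.3}$$
The process $-\ell Z$ is distributed as the polygonal interpolation of $\zeta$ at the points $j/k$. This interpolation tends uniformly to $\zeta$ as $k\to\infty$. By (1.3), the right side of (4.3) tends to that of (4.2).

The last assertion follows from Theorem 3 and the case $\rho=0$ of the first. ∎

COROLLARY 4. *Let $\omega$ be the limit of an increasing sequence of regular submodular weight functions. If*
$$R_n(\omega)\to E\omega(|\zeta|)\in(0,\infty),$$
*then $R_n(\omega)/R_n^*(\omega)\to1$.*

Indeed, if $\omega_j\uparrow\omega$, then $\liminf_nR_n^*(\omega)\ge E\omega_j(|\zeta|)\uparrow E\omega(|\zeta|)$.

The risk converges to a finite $E\omega(|\zeta|)$ under the following two conditions. First, $b\mapsto\omega(|b|)$ is continuous in the supremum norm at almost every path of $\zeta$. Second, $\omega(u)\le V(\|u\|)$ for a nondecreasing $V$ with $\int_0^\infty V(r)re^{-2r^2}dr<\infty$. For then the inequality $P\{\|\zeta_n\|>r\}\le Ce^{-2r^2}$ of [1] supplies uniform integrability.

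Any lower semicontinuous $W\ge0$ which is nondecreasing in $y$ is the increasing limit of the following members of $\mathcal W$:
$$\min\Big\{j,\ \inf_{y',z'}\big[W(y',z')+j(y-y')^++j|z-z'|\big]\Big\}.$$
Subject to convergence of the risk, Corollary 4 thus treats at once both types (1.4), with lower semicontinuous $W$, and their sums. It also covers the losses
$$\Phi\Big(\int_0^1|\delta_n(z)|^p\,dz\Big),\qquad \min\big(\theta,\ \text{measure of }\{z:|\delta_n(z)|>r\}\big),$$
where $p,r,\theta>0$ and $\Phi\ge0$ is continuous, increasing and concave.

**5. Necessity of submodularity.** Let $W\in\mathcal W$, and let $\tau$ be an increasing homeomorphism of $[0,1]$ with a positive continuous derivative. We call
$$\omega^{W,\tau}(u)=\omega\big(z\mapsto W(u(\tau(z)),z)\big) \tag{5.1}$$
a *rescaling* of $\omega$.

We say that $\omega$ is *continuous from below* if $\omega(u_j)\to\omega(u)$ whenever $u_j\in D_+$ increases to $u\in D_+$ outside a countable set. The functionals (1.4) with $W\in\mathcal W$, and continuous functions of finitely many of them, have this property.

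THEOREM 5. *Let $\omega$ be regular and continuous from below. Then $S_n$ is asymptotically minimax for every rescaling of $\omega$ if and only if $\omega$ is submodular. If $\omega$ is not submodular, then for some rescaling there is an estimator* (4.1) *which is a d.f. for all large $n$ and whose limiting risk is strictly less than that of $S_n$.*

PROOF. We first check that rescalings are regular. For a homeomorphism $\kappa$, write $\kappa\circ\tau=\tau\circ\tilde\kappa$. Since $\tau'$ is positive and continuous, $|\tilde\kappa|\to0$ as $|\kappa|\to0$. The function $W(u(\kappa(\tau(z))),z)$ is then close, uniformly in $u$ and $z$, to the composition of $W(u(\tau(\cdot)),\cdot)$ with $\tilde\kappa$. This gives (1.3) for (5.1).

The map $u\mapsto W(u(\tau(\cdot)),\cdot)$ preserves $\vee$ and $\wedge$. Hence rescalings of a submodular $\omega$ are submodular, and Theorem 4 gives sufficiency.

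Now suppose that $u,v$ violate (1.2). The functions
$$u_j(z)=\inf_t\big[u(t)\mathbf 1\{1/j\le t\le1-1/j\}+j|z-t|\big]$$
increase to $u$ outside a countable set, and similarly for $v$. By continuity from below, we may therefore assume that $u,v$ are Lipschitz and vanish outside an interval $[a,1-a]$ with $a>0$.

Fix $0\le\beta<1$. For $\eta>0$, choose $\tau_\eta$ so that $|\tau_\eta(z)-\frac12|\le\eta$ on $[a,1-a]$. Define
$$W_\eta(y,z)=(u\wedge v)(z)+|u(z)-v(z)|\min\{1,(y-1)^+/\eta\},$$
$$\rho_\eta(\tau_\eta(z))=\beta\,\frac{u(z)-v(z)}{\max\{\eta,|u(z)-v(z)|\}}.$$
Put $X=\zeta(\frac12)$ and $e_\pm=\mathbf 1\{|X\pm\beta|>1\}$. As $\eta\to0$, almost surely and uniformly in $z$,
$$W_\eta\big(|\zeta+\rho_\eta|(\tau_\eta(z)),z\big)\to\big[u\wedge v+e_+(u-v)^++e_-(v-u)^+\big](z). \tag{5.2}$$
In fact, where $|u-v|\le\eta$ the two sides differ by at most $\eta$. Elsewhere $\rho_\eta\circ\tau_\eta=\pm\beta$ and $\zeta\circ\tau_\eta$ is uniformly close to $X$. So the two sides agree there for small $\eta$, provided $|X\pm\beta|\ne1$.

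The limit in (5.2) is one of $u\wedge v$, $u$, $v$, $u\vee v$. Consequently $E\omega^{W_\eta,\tau_\eta}(|\zeta+\rho_\eta|)$ tends to
$$\begin{aligned}\Lambda(\beta)={}&\omega(u\wedge v)\,P\{|X|\le1-\beta\}+\omega(u\vee v)\,P\{|X|>1+\beta\}\\&+[\omega(u)+\omega(v)]\,P\{1-\beta<X\le1+\beta\}.\end{aligned}$$
If $f$ is the density of $X$, then
$$\Lambda'(0+)=2f(1)\,[\omega(u)+\omega(v)-\omega(u\vee v)-\omega(u\wedge v)]<0. \tag{5.3}$$

Choose $\beta>0$ with $\Lambda(\beta)<\Lambda(0)$. The rescaling does not depend on $\beta$, and $\beta=0$ gives $\rho_\eta=0$. Hence, for small $\eta$, the shift $\rho_\eta$ is strictly better than zero. By Theorem 4, the corresponding estimator (4.1) has smaller limiting risk than $S_n$. Since $\rho_\eta$ is Lipschitz and vanishes near $0$ and $1$, this estimator is a d.f. for large $n$. ∎

Theorem 5 concerns the whole family of rescalings. A single weight function may have the minimax property without being submodular, as the subconvex examples show.

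We can now say exactly how the weight functions of [1] may be combined.

COROLLARY 5. *Let $\Phi\ge0$ be continuous and nondecreasing on $[0,\infty)^m$.*

(a) *$S_n$ is asymptotically minimax for $\Phi(M_{W_1},\dots,M_{W_m})$ for all $W_i\in\mathcal W$ if and only if $\Phi$ is submodular.*

(b) *$S_n$ is asymptotically minimax for $\Phi(I_{W_1},\dots,I_{W_m})$ for all $W_i\in\mathcal W$ if and only if $\Phi$ has decreasing increments. For $m=1$, the condition is that $\Phi$ be concave.*

PROOF. Sufficiency follows from Section 1 and Theorem 4.

For necessity, take $W_i(y,z)=h_i(z)\min(y,L)$ with $L$ large. Here the $h_i\ge0$ are continuous and supported in disjoint closed intervals. Normalize them by $\max h_i=1$ in (a) and by $\int h_i=1$ in (b).

In (a), let $x,x'$ violate submodularity of $\Phi$. Take $u=x_i$ and $v=x_i'$ on the $i$th interval.

In (b), let $a,p,q$ violate (1.5). Divide the $i$th interval into two parts, on each of which $h_i$ has integral $\frac12$. Take $(u,v)=(a_i+2p_i,a_i)$ on the first part and $(u,v)=(a_i,a_i+2q_i)$ on the second.

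In either case $u,v$ violate (1.2) for the composite weight function. By a change of variable, each rescaling of that function is of the same form, with other $W_i\in\mathcal W$. Theorem 5 applies. ∎

**6. Functions of the $L^p$ distance.** The counterexamples of Section 5 put most of their weight on a short range of quantiles. We now give one which treats all quantiles alike. Write $\|b\|_p=(\int_0^1|b|^p)^{1/p}$.

For $p\ge1$, nondecreasing functions of $\|b\|_p$ are subconvex. For every $p>0$, Corollary 4 shows that $S_n$ is asymptotically minimax for the loss $\|\delta_n\|_p^q$ when $0<q\le p$. The tail probabilities behave differently when $p<1$, although their indicators belong to $\Omega$.

THEOREM 6. *Let $0<p<1$. There are constants $\gamma,r_0>0$ and a smooth function $\rho$, vanishing near $0$ and $1$, with the following property. For every $r\ge r_0$, the estimator $g=S_n+rn^{-1/2}\rho(S_n)$ is a d.f. for all large $n$, and*
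$$\limsup_{n\to\infty}\frac{P\{\|\delta_n\|_p>r\}}{P\{\|\zeta_n\|_p>r\}}\le e^{-\gamma r^2}. \tag{6.1}$$
*Neither probability depends on the continuous d.f. $F$.*

PROOF. Let $\mathcal E(b)=\int b'^2$ for absolutely continuous $b$ vanishing at $0$ and $1$, and let $\mathcal E(b)=\infty$ otherwise. We use Schilder's theorem for the tied-down process [14]: as $s\to\infty$, $\zeta/s$ satisfies the large deviation principle in $C[0,1]$ with speed $s^2$ and rate function $\mathcal E/2$, whose sublevel sets are compact.

Put $K=\{\mathcal E\le1\}$, $N(b)=\int|b|^p$ and $\mu=\max_KN$. Note that
$$|N(b_1)-N(b_2)|\le\|b_1-b_2\|^p. \tag{6.2}$$
Let $K_0$ be the compact set of maximizers of $N$ on $K$. No $f\in K_0$ has a zero in $(0,1)$. For the least concave majorant of $|f|$ lies in $K$ and is positive on $(0,1)$, so that it would have a larger value of $N$.

There is therefore an $\alpha>0$ and a relatively open set $U$, with $K_0\subset U\subset K$, such that $|b|>2\alpha$ on $[\frac13,\frac23]$ for all $b\in U$. On $K\setminus U$ we have $N\le\mu-2\eta$ for some $\eta>0$. Choose a smooth $\varphi\not\equiv0$, supported in $[\frac13,\frac23]$, with $0\le\varphi\le\min(\alpha,\eta^{1/p})$. Define
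$$\bar N(b)=\int_0^1\!\!\int_0^1|b(z)+\varphi(z)\sin2\pi\theta|^p\,d\theta\,dz.$$
On $U$, strict concavity of $y^p$ gives $\bar N<N\le\mu$. On $K\setminus U$ we have $\bar N\le N+\eta<\mu$. By compactness, $\max_K\bar N<\mu$.

Let $\rho_j(z)=\varphi(z)\sin2\pi jz$. For each continuous $b$, $N(b+\rho_j)\to\bar N(b)$. By (6.2), this convergence is uniform on $K$. Fix $j$ so large that the closed set
$$C=\{b:N(b+\rho_j)\ge\mu\}$$
misses $K$. Then $\inf_C\mathcal E>1$.

On the other hand, the open set $O=\{N>\mu\}$ contains $(1+\epsilon)f$ for all $f\in K_0$ and $\epsilon>0$. Thus $\inf_O\mathcal E\le1$.

With $\rho=\mu^{-1/p}\rho_j$ and $s=\mu^{-1/p}r$, Schilder's theorem now gives, for some $\gamma>0$ and all large $r$,
$$\frac{P\{\|\zeta+r\rho\|_p\ge r\}}{P\{\|\zeta\|_p>r\}}=\frac{P\{\zeta/s\in C\}}{P\{\zeta/s\in O\}}\le e^{-\gamma r^2}. \tag{6.3}$$
Since $\delta_n=\zeta_n+r\rho\circ\Gamma_n\to\zeta+r\rho$ uniformly, (6.1) follows. The estimator is a d.f. as soon as $\sqrt n>r\|\rho'\|$. ∎

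In particular, (6.3) disproves the suggestion in Section 7 of [1] that (3.1) holds throughout $\Omega$.

**7. Multinomial estimation problems; the role of the linear order.** Unlike Anderson's inequality, Theorem 3 does not hold for every centered normal law. The obstruction appears with three coordinates.

LEMMA 7. *Let $Y=(Y_1,Y_2,Y_3)$ be centered normal, with $Y_1+Y_2+Y_3=0$ and $(Y_1,Y_2)$ nondegenerate. There are a bounded, Lipschitz, nondecreasing, submodular $\omega_0\ge0$ on $[0,\infty)^3$ and a vector $\rho$ such that*
$$E\omega_0(|Y+\rho|)<E\omega_0(|Y|).$$

PROOF. For $r>0$ put $e_j=\mathbf 1\{|Y_j+\rho_j|\le r\}$. Then
$$\min\Big(2,\sum_j(1-e_j)\Big)=2-\sum_{i<j}e_ie_j+e_1e_2e_3. \tag{7.1}$$
The three pairs $(Y_i,Y_j)$ have the same density $f_0>0$ at the origin. If $\rho=0$ or $\rho=(r,r,r)$, each $e_ie_j$ has expectation $4f_0r^2+o(r^2)$ as $r\to0$.

For $\rho=0$, the last term of (7.1) has expectation $3f_0r^2+o(r^2)$, since the hexagon $|x|,|y|,|x+y|\le r$ has area $3r^2$. For $\rho=(r,r,r)$ it vanishes almost surely, since it requires all $Y_j\le0$. Thus the shift strictly reduces the expectation of (7.1) when $r$ is small.

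Fix such an $r$, and take
$$\omega_0(u)=\min\Big(2,\sum_jw(u_j)\Big),\qquad w(y)=\min\{1,(y-r)^+/\eta\}.$$
This is submodular, being an increasing concave function of a sum. By bounded convergence, the strict inequality persists for small $\eta$. ∎

Let $T$ be multinomial with $n$ trials and parameter $\pi\in B_k$. Let $A_1,\dots,A_m$ be nonempty proper sets of cells, no two of them equal or complementary. We estimate $(\pi(A_j))_j$ by an arbitrary vector $\psi\in R^m$; as in [1], it need not come from a probability vector. The loss is
$$\omega\Big(\pi,\big(\sqrt n\,|\psi_j-\pi(A_j)|\big)_j\Big). \tag{7.2}$$
Here $\omega(\pi,u)\ge0$ is bounded and uniformly continuous, and is nondecreasing and submodular in $u$. The classical estimator is $\psi_j=T(A_j)/n$. Replacing a set by its complement gives an equivalent problem.

THEOREM 7. *The classical estimator is asymptotically minimax for every loss* (7.2) *if and only if either $m\le2$ or the $A_j$ can be made a chain by complementing some of them. For any family and any loss* (7.2)*, the limit of its maximum risk is at most twice the lower limit of the minimax risk.*

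PROOF. Let $Y_\pi$ be centered normal with covariances $\pi(A_i\cap A_j)-\pi(A_i)\pi(A_j)$. The central limit theorem holds along every convergent sequence of parameters. Hence the risk of $(T(A_j)/n+\rho_j/\sqrt n)_j$ tends to $E\omega(\pi,|Y_\pi+\rho|)$ uniformly in $\pi$, and this limit is continuous in $\pi$.

By Lemma 2, exactly as in (4.3), the lower limit of the minimax risk is at least
$$\inf_{\rho\in R^m}E\omega(\pi,|Y_\pi+\rho|) \tag{7.3}$$
for each interior $\pi$.

We have $|y|\le|y+\rho|\vee|y-\rho|$. Monotonicity, submodularity, nonnegativity and the symmetry of $Y_\pi$ therefore give
$$E\omega(\pi,|Y_\pi|)\le2E\omega(\pi,|Y_\pi+\rho|).$$
This proves the last assertion.

If the $A_j$ form a chain and $\pi$ is interior, $Y_\pi$ is distributed as the values of $\zeta$ at the distinct points $\pi(A_j)$. By Theorem 3, (7.3) is attained at $\rho=0$, so the classical estimator is asymptotically minimax.

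Suppose next that $m=2$ and that the sets *cross*, meaning that all four intersections of them and their complements are nonempty. For interior $\pi$, after complementing a set if necessary, $Y_\pi$ has correlation $c\in[0,1)$. If $c>0$, it is distributed, up to positive factors in the coordinates, as $(\zeta(s),\zeta(1-s))$ with $s/(1-s)=c$. Theorem 3 applies again, and the case $c=0$ follows by continuity. Two sets which do not cross can be made a chain. This proves sufficiency.

For necessity, call three of the sets and three cells a *triangle* if, after complementation, the $i$th set contains the $i$th cell and neither of the other two. Suppose there is a triangle, formed by $A_1,A_2,A_3$, and let $\pi^0$ be uniform on its cells. Lemma 7 applies to the first three coordinates of $Y_{\pi^0}$. By continuity, there is an $\eta>0$ such that
$$E\omega_0(|Y_\pi+\rho|)\le(1-\eta)E\omega_0(|Y_\pi|)$$
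in a neighborhood of $\pi^0$, where $\omega_0$ acts on those three coordinates.

Let $h\ge0$ be continuous and supported in that neighborhood, with $h(\pi^0)=1$. For the weight function $h(\pi)\omega_0(u_1,u_2,u_3)$, the shifted estimator has a strictly smaller limiting maximum risk than the classical one.

It remains to show that a family with $m\ge3$ and no triangle can be made a chain.

First, no two members cross. Suppose $A,B$ cross, and let $C$ be a third member. Map each cell to $(\mathbf 1_A,\mathbf 1_B,\mathbf 1_C)\in\{0,1\}^3$. Any three image points whose coordinate sums have the same parity give a triangle. So the image contains at most two points of each parity. Since $A,B$ cross, it then has exactly four points, one above each point of $\{0,1\}^2$.

It follows that $\mathbf 1_A+\mathbf 1_B+\mathbf 1_C\pmod 2$ is a function of $(\mathbf 1_A,\mathbf 1_B)$ which takes each value twice. Up to an added constant, such a function is $\mathbf 1_A$, $\mathbf 1_B$ or $\mathbf 1_A+\mathbf 1_B$. Hence $C$ or its complement is $B$, $A$ or empty, contrary to assumption.

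Now let $A$ be minimal under inclusion among the members and their complements. Since no other member crosses $A$, each can be complemented, if necessary, so as to contain $A$. If two of the resulting sets $B,C$ were not nested, cells chosen from $A$, $B\setminus C$ and $C\setminus B$ would give a triangle. Thus the resulting family is a chain. ∎

Section 6 of [1] observes that its proofs apply equally to errors in cumulative sums and to errors in individual cells. For submodular weight functions these two problems differ. Cumulative sums form a chain, whereas three individual cells form a triangle.

The same obstruction occurs for vector observations. Let $\zeta^{(2)}$ be the limit of the bivariate empirical process under the uniform law on the unit square. Its covariance is $(s\wedge s')(t\wedge t')-sts't'$. As $h\to0$, the vector
$$h^{-1/2}\big(\zeta^{(2)}(1-h,1),\ \zeta^{(2)}(1,1-h),\ -\zeta^{(2)}(1-h,1-h)\big)$$
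converges in law to $(N_1,N_2,-N_1-N_2)$, where $N_1,N_2$ are independent standard normal variables. By Lemma 7, Theorem 3 is false for $\zeta^{(2)}$.

Finally, take $w$ from Lemma 7 and $W_j(y,z)=h_j(z)w(y)$, with the $h_j$ as in the proof of Corollary 5(a). The weight function
$$\min(2,\ M_{W_1}+M_{W_2}+M_{W_3})$$
is regular and submodular, so Theorem 4 applies to it. Yet it violates the analogue of (3.1) for a Gaussian step process equal to $Y_j$ on the support of $h_j$. Every mixture of subconvex functionals satisfies that inequality, by Anderson's theorem. This weight function therefore lies outside the class covered by the methods of [1], [2] and [3].

**REFERENCES**

[1] A. Dvoretzky, J. Kiefer and J. Wolfowitz, "Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator," *Ann. Math. Stat.*, Vol. 27 (1956), pp. 642–669.

[2] J. Kiefer and J. Wolfowitz, "Asymptotic minimax character of the sample distribution function for vector chance variables," *Ann. Math. Stat.*, Vol. 30 (1959), pp. 463–489.

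[3] P. W. Millar, "Asymptotic minimax theorems for the sample distribution function," *Z. Wahrsch. Verw. Gebiete*, Vol. 48 (1979), pp. 233–252.

[4] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*, Springer, New York (1986).

[5] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, Vol. 6 (1955), pp. 170–176.

[6] Q. Yu and E. Phadia, "Minimaxity of the best invariant estimator of a distribution function under the Kolmogorov–Smirnov loss," *Ann. Statist.*, Vol. 20 (1992), pp. 2192–2195.

[7] A. Baernstein II and B. A. Taylor, "Spherical rearrangements, subharmonic functions, and $*$-functions in $n$-space," *Duke Math. J.*, Vol. 43 (1976), pp. 245–268.

[8] A. Burchard and M. Schmuckenschläger, "Comparison theorems for exit times," *Geom. Funct. Anal.*, Vol. 11 (2001), pp. 651–692.

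[9] Y. Peres and P. Sousi, "An isoperimetric inequality for the Wiener sausage," *Geom. Funct. Anal.*, Vol. 22 (2012), pp. 1000–1014.

[10] C. Draghici, "A general rearrangement inequality," *Proc. Amer. Math. Soc.*, Vol. 133 (2005), pp. 735–743.

[11] A. Burchard and H. Hajaiej, "Rearrangement inequalities for functionals with monotone integrands," *J. Funct. Anal.*, Vol. 233 (2006), pp. 561–582.

[12] R. G. Edwards and A. D. Sokal, "Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm," *Phys. Rev. D*, Vol. 38 (1988), pp. 2009–2012.

[13] P. Billingsley, *Convergence of Probability Measures*, Wiley, New York (1968); 2nd ed. (1999).

[14] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, New York (1998).
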